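# Estimation and detection of anisotropic Sobolev functions on convex polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function with integer Sobolev smoothness $\sigma_j$ in the $j$th variable is observed in Gaussian white noise on a convex polytope $\Omega\subset\mathbb R^d$. No boundary conditions are imposed. For periodic functions on the unit cube, the minimax rates of estimation and detection are governed by the exponent $\sigma^{-1}=\sum_j\sigma_j^{-1}$, and the exact constants are known. We determine, in every dimension, the polytopes to which these results extend for all integer $\sigma$. The supremum over $\sigma$ of the ratio of the true exponent to $\sigma^{-1}$ equals an explicit combinatorial index $\iota(\Omega)$. If $\iota(\Omega)=1$, the sharp asymptotics hold up to a volume factor. This covers almost every rotation of the cube. On the other hand, for every integer $\sigma$, some arbitrarily small rotation of the cube has exponent at least $(d-O(d^{2/3}\log d))/\min_j\sigma_j$. The exponent never exceeds $d/\min_j\sigma_j$.

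**AMS subject classifications:** Primary 62G10, 62G05; secondary 62G20, 41A46, 35P20.

**Keywords and phrases:** Minimax estimation, signal detection, anisotropic smoothness, convex polytope, count function, curse of dimensionality.

## 1. Introduction

Anisotropic smoothness is one of the standard ways of avoiding the curse of dimensionality. We study how this benefit depends on the domain of observation. Consider the model
$$X_\varepsilon=f+\varepsilon W,\qquad f\in L_2(\Omega),\tag{1.1}$$
where $W$ is a Gaussian white noise on $\Omega\subset\mathbb R^d$ and $\varepsilon\to0$. The signal has a square integrable derivative of order $\sigma_j$ in the $j$th variable. The aim is to estimate $f$, or to test $f=0$ against alternatives separated from zero in $L_2$.

For periodic functions on $[0,1]^d$, the minimax risk and the separation rate satisfy
$$R_\varepsilon\asymp\varepsilon^{2/(2+\sigma^{-1})},\qquad r^*_\varepsilon\asymp\varepsilon^{4/(4+\sigma^{-1})},\qquad \sigma^{-1}=\sum_{j=1}^d\sigma_j^{-1}.\tag{1.2}$$
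Nussbaum [14] found the exact constant for estimation. Ingster and Stepanova [10] obtained sharp asymptotics in both problems, and proved that (1.2) survives on the logarithmic scale for $d=\infty$ if $\sigma^{-1}<\infty$. For anisotropic estimation in other norms see [12], and for approximation of periodic anisotropic classes see [5, 17].

In one dimension, periodicity can be dropped without changing the estimation constant [15]. One might therefore expect the finite-dimensional results of [10] to hold on any convex polytope, and in particular on a cube whose edges are not quite parallel to the directions of smoothness. We show how far this is true.

* We define an index $\iota(\Omega)\ge1$ from the position of the faces relative to the axes. For integer $\sigma$, the exponent $\sigma^{-1}$ in (1.2) grows by a factor of at most $\iota(\Omega)$. If $\iota(\Omega)=1$, the sharp asymptotics persist (Theorem 3.1).
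* For every polytope, the factor $\iota(\Omega)$ is best possible (Theorem 3.2).
* For every integer $\sigma$ and large $d$, some arbitrarily small rotation of the cube gives an exponent almost as large as if all directions had the smallest of the smoothness orders (Theorem 3.3).

The source of the loss is visible in the wedge $|x_2-x_3|<x_1$. A cutoff in $x_1$ at height $h$ confines a function to the oblique strip $|x_2-x_3|<h$, at no cost in derivatives with respect to $x_2$ and $x_3$. On this strip the function $f=e^{i\lambda x_2}(1+i\lambda(x_3-x_2)/2)$ has $\partial_3^2f=0$ and $|\partial_2^2f|\le\lambda^3h/2$. For $\lambda h\ll1$ this is much less than $\lambda^2$. Thus a function can oscillate rapidly in directions in which it is supposed to be smooth.

It is classical that anisotropic Sobolev spaces are sensitive to the domain. Their embedding and extension theory assumes a horn condition [3], which an oblique polytope need not satisfy. The closest work known to us is that of Dai and Prymak [6]. They show that a Whitney inequality with prescribed directions can fail on a convex body in the uniform norm, and that it holds when the directions X-ray the body. Boundary effects on eigenvalue counts and on pointwise minimax rates have been studied for rough domains [13, 2]. We have not found in the literature a criterion like Corollary 3.1 or a lower bound like Theorem 3.3.

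Our upper bound uses piecewise polynomial approximation in the manner of Birman and Solomyak [4], with an inequality of Dupont and Scott [7]. The proof of Theorem 3.3 uses the elementary inequality for Hilbert series that underlies Fröberg's bound [9].

Section 2 introduces the classes and the index and recalls the minimax theory that we need. Section 3 states the results, and Section 4 proves them.

Throughout, $d$, $\sigma$ and $\Omega$ are fixed as $\varepsilon\to0$. The positive constants $c,C$ may depend on them and may change from line to line. We write $\sigma_{\min}$ and $\sigma_{\max}$ for the smallest and largest $\sigma_j$, and $|\cdot|$ for volume or cardinality. Boxes have sides parallel to the coordinate vectors $e_j$, and $\theta B$ is the box $B$ dilated by $\theta$ about its centre.

## 2. Statement of the problem

### 2.1. Anisotropic Sobolev balls on a polytope

Let $\Omega=\{x:g_i(x)>0\text{ for all }i\}$ be a nonempty bounded open convex polytope, with one affine function $g_i$ for each facet. For $\sigma\in\mathbb N^d$ and an open set $K$, put
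$$\|f\|_{\sigma,K}^2=\sum_{j=1}^d\|\partial_j^{\sigma_j}f\|^2_{L_2(K)},\qquad \mathcal F_\sigma(\Omega)=\{f\in L_2(\Omega):\|f\|_{\sigma,\Omega}\le1\},$$
where the derivatives are generalized. This is the seminorm (2.1) of [10].

By a face we mean a nonempty face of $\overline\Omega$, including $\overline\Omega$ itself. For an affine function $\psi$ and a face $F$, let
$$\operatorname{var}(\psi)=\{j:\partial_j\psi\ne0\},\qquad J(F)=\{j:e_j\text{ is not parallel to }F\}.$$
Then $J(F)$ is the union of the sets $\operatorname{var}(g_i)$ over the facets containing $F$.

We say that $\psi$ *exposes* $F$ if $\psi\ge0$ on $\overline\Omega$ and $F=\overline\Omega\cap\{\psi=0\}$. In that case, writing $x$ as a convex combination of vertices shows that
$$\operatorname{dist}(x,F)\le C_\psi\,\psi(x),\qquad x\in\overline\Omega.\tag{2.1}$$

**Definition 2.1.** A nonempty set $S\subset\{1,\dots,d\}$ *reaches* a face $F$ if there are faces $\overline\Omega=F_0\supset F_1\supset\dots\supset F_q=F$, $q\ge0$, and affine functions $\psi_k$ exposing $F_k$, such that
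$$\operatorname{var}(\psi_k)\subset S\cup J(F_{k-1}),\qquad k=1,\dots,q.\tag{2.2}$$
Put $m(S,F)=|S\cup J(F)|-\operatorname{codim}F$. The *index* of $\Omega$ is
$$\iota(\Omega)=\max\Big\{\frac{m(S,F)}{|S|}:\ S\text{ reaches }F\Big\}.$$

The number $m(S,F)$ is the dimension of the projection of $F$ onto the coordinates in $S\cup J(F)$. The choice $q=0$ shows that $\iota(\Omega)\ge1$. Repeated faces can be deleted from a chain, so we may assume that its inclusions are strict.

One should think of $S$ as the set of rough variables. They can confine a function to a thin neighbourhood of $F_1$. There the variables in $J(F_1)$ also behave as rough ones, and they can be used to confine the function further.

### 2.2. Estimation and detection

The minimax risk in model (1.1) is defined by
$$R_\varepsilon^2=\inf_{\tilde f}\sup_{f\in\mathcal F_\sigma(\Omega)}\mathbf E_f\|\tilde f-f\|_2^2.$$
The minimax total error probability is
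$$\gamma_\varepsilon(r)=\inf_\phi\Big(\mathbf E_0\phi+\sup_{f\in\mathcal F_\sigma(\Omega),\ \|f\|_2\ge r}\mathbf E_f(1-\phi)\Big),$$
where $\phi$ ranges over all tests. We set $r_\varepsilon^*=\inf\{r:\gamma_\varepsilon(r)\le1/2\}$.

We say that *the exponent is at most $\kappa$* if, for all small $\varepsilon$,
$$R_\varepsilon\le C\varepsilon^{2/(2+\kappa)}\quad\text{and}\quad r^*_\varepsilon\le C\varepsilon^{4/(4+\kappa)}.$$
We say that *the exponent is at least $\kappa$* if both reverse inequalities hold, for all small $\varepsilon$, with some $c>0$ in place of $C$.

### 2.3. Some general results

The *count function* $N(t)$ is the largest dimension of a subspace on which $\|f\|_{\sigma,\Omega}\le t\|f\|_2$. It is finite by (4.2) below. The quadratic form $\|f\|^2_{\sigma,\Omega}$ is closed and densely defined, so it has an orthonormal eigenbasis with eigenvalues $c_l^2\to\infty$. In this basis $\mathcal F_\sigma(\Omega)$ is the ellipsoid $\sum c_l^2\theta_l^2\le1$, and $N(t)=\#\{l:c_l\le t\}$.

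We use the following known facts about ellipsoids; see [16] for estimation, [1, 8, 11] for detection, and [10, Sec. 2.3].

**Theorem 2.1.** *Let $\kappa>0$.*

(a) *If $N(t)\le Ct^\kappa$ for large $t$, the exponent is at most $\kappa$. If $N(t)\ge ct^\kappa$ for large $t$, the exponent is at least $\kappa$.*

(b) *If $N(t)\sim At^\kappa$ with $A>0$, then*
$$R_\varepsilon\sim\Big(\frac{A(1+2/\kappa)^{\kappa/2}}{\kappa+1}\Big)^{1/(2+\kappa)}\varepsilon^{2/(2+\kappa)},\tag{2.3}$$
*and, for $r_\varepsilon\to0$ and the standard normal distribution function $\Phi$,*
$$\gamma_\varepsilon(r_\varepsilon)=2\Phi(-u_\varepsilon/2)+o(1),\qquad u_\varepsilon^2=\frac{(\kappa+2)\kappa^{\kappa/2}}{A(\kappa+4)^{1+\kappa/2}}\,\frac{r_\varepsilon^{4+\kappa}}{\varepsilon^4}.\tag{2.4}$$

## 3. Main results

### 3.1. Polytopes on which the sharp asymptotics hold

Put
$$A_\sigma=\frac{\prod_{j=1}^d\Gamma(1+1/(2\sigma_j))}{\pi^d\,\Gamma(1+\sigma^{-1}/2)}.$$
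With $\kappa=\sigma^{-1}$ and $A=A_\sigma$, formulas (2.3) and (2.4) give the constants in Theorems 3.1 and 3.2 of [10].

**Theorem 3.1.** *For every convex polytope $\Omega$ and every $\sigma\in\mathbb N^d$, the exponent is at least $\sigma^{-1}$ and at most $\iota(\Omega)\sigma^{-1}$. If $\iota(\Omega)=1$, then (2.3) and (2.4) hold with $\kappa=\sigma^{-1}$ and $A=A_\sigma|\Omega|$.*

**Theorem 3.2.** *Let $\Omega$ be a convex polytope, let $0<\beta<\iota(\Omega)$, and let $a\in\mathbb N$. There is $\sigma\in\mathbb N^d$ with $\sigma_{\min}=a$ for which the exponent is at least $\beta\sigma^{-1}$.*

The two theorems give the following criterion.

**Corollary 3.1.** *For a convex polytope $\Omega$, the following are equivalent:*

1. *$\iota(\Omega)=1$.*
2. *The estimation rate in (1.2) holds for all $\sigma\in\mathbb N^d$.*
3. *The separation rate in (1.2) holds for all $\sigma\in\mathbb N^d$.*
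4. *The sharp asymptotics of Theorem 3.1 hold for all $\sigma\in\mathbb N^d$.*

**Remark 3.1.** The cube $(0,1)^d$ has index one, since (2.2) forces $J(F)\subset S$.

The rotated cube $O(0,1)^d$ also has index one if no minor of $O$ vanishes, which is the case for almost every rotation $O$. Indeed, suppose that $F_1$ has codimension $k\ge1$. Then $\nabla\psi_1$ is a nonzero combination of $k$ columns of $O$, so it has at most $k-1$ zero coordinates. Hence $|S|>d-k\ge m(S,F)$.

**Remark 3.2.** For $d\ge3$ the largest possible index is $d-2$. If $S$ reaches a facet $F$, then $J(F)\subset S$ and $m(S,F)<|S|$. For smaller faces, $m(S,F)\le d-2$.

This value is attained by arbitrarily small rotations of the cube. Take a unit vector $u\perp e_1$ close to $e_2$, with $u_2,\dots,u_d\neq0$. For small $\theta>0$, let the first two columns of $O$ be $e_1\cos\theta-u\sin\theta$ and $e_1\sin\theta+u\cos\theta$. Then $x_1$ exposes a face of codimension two that is parallel to no axis, and $m(\{1\},F)=d-2$.

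For example, on such a cube with $d=4$ and $\sigma=(1,4,16,64)$, the bound (4.7) below gives exponent at least $3/2$, whereas $\sigma^{-1}=85/64$.

### 3.2. A lower bound for prescribed smoothness

In Theorem 3.2 the smoothness is chosen to suit the domain. In the next theorem it is arbitrary.

**Theorem 3.3.** *There is an absolute constant $C_0$ with the following property. For every $d\ge2$, $\sigma\in\mathbb N^d$ and $\delta>0$, there is a rotation $O$ with $\|O-I\|<\delta$ such that on $\Omega=O(0,1)^d$ the exponent is at least*
$$\max\Big\{\sigma^{-1},\ \frac{d-C_0d^{2/3}\log d}{\sigma_{\min}}\Big\}.$$
*On every convex polytope the exponent is at most $d/\sigma_{\min}$.*

**Remark 3.3.** Let $(\sigma_j)_{j\ge1}$ be an integer sequence with $\sum_j\sigma_j^{-1}<\infty$, as in Theorem 3.3 of [10], and use its first $d$ terms. On the standard cube, and on almost every rotated cube, the exponent is bounded uniformly in $d$. On the cubes of Theorem 3.3 it is $(1-o(1))d/\sigma_{\min}$ as $d\to\infty$. For $\sigma_j=j^2$, an exponent below $\pi^2/6$ becomes $(1-o(1))d$. Here $\varepsilon\to0$ for each fixed $d$ and $O$, and the statistician knows both $\sigma$ and $O$.

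**Remark 3.4.** When $\iota(\Omega)>1$, we determine the worst case over $\sigma$, but not the exponent for each individual $\sigma$. We do not claim that the term $d^{2/3}\log d$ is optimal.

## 4. Proofs of Theorems

By Theorem 2.1, it suffices to prove the corresponding statements about $N(t)$.

### 4.1. Proof of Theorem 3.1

#### 4.1.1. Approximation on one cell

**Lemma 4.1.** *Let $t,\theta>0$, and let $B$ be a box whose $j$th side is at most $t^{-1/\sigma_j}$. Let $K\subset3B$ be an open convex set containing a translate of $\theta B$. For each $L\ge1$ there are at most $CL^d$ linear functionals on $L_2(K)$, with $C=C(d,\sigma,\theta)$, on whose common kernel*
$$\|f\|_{L_2(K)}\le L^{-\sigma_{\min}}t^{-1}\|f\|_{\sigma,K}.$$

*Proof.* Put $n=\sum_j\sigma_j$. If an open convex set $K'$ has diameter at most 2 and contains a ball of radius $\rho$, then
$$\inf_{\deg Q<n}\|f-Q\|_{L_2(K')}\le C(d,\sigma,\rho)\|f\|_{\sigma,K'}.\tag{4.1}$$
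This is due to Dupont and Scott [7, Secs. 3–4]; we recall why the constant is uniform. Let $\varphi$ be a fixed smooth probability density supported in the concentric ball of radius $\rho/2$. For smooth $f$, let $Q$ be its Taylor polynomial of degree $n-1$ averaged against $\varphi$. Then
$$f(x)-Q(x)=\sum_{|\alpha|=n}\int_{K'}k_\alpha(x,y)\,\partial^\alpha f(y)\,dy,$$
$$k_\alpha(x,y)=\frac{n(x-y)^\alpha}{\alpha!}\int_1^\infty\varphi(x+r(y-x))\,r^{d-1}dr.$$
The kernel has compact support in $y\in K'$, and $|\partial_y^\beta k_\alpha|\le C|x-y|^{n-d-|\beta|}$. Each $\alpha$ has $\alpha_j\ge\sigma_j$ for some $j$. Integrating by parts $n-\sigma_j$ times leaves $\partial_j^{\sigma_j}f$ against an integrable kernel bounded by $C|x-y|^{\sigma_j-d}$. Young's inequality gives (4.1). For general $f$, mollify on smaller homothetic copies of $K'$ and pass to the limit.

Now map $B$ onto the unit cube. Relative to the $L_2$ norm, this multiplies the seminorm by at most $1/t$. Cover $K$ by its intersections with the balls of radius $1/L$ centred at a maximal $1/L$-separated subset of $K$. There are $O(L^d)$ such sets and they have bounded overlap. By convexity, each contains a ball of radius $c/L$.

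On each of these sets, require $f$ to be orthogonal to the polynomials of degree less than $n$, and apply (4.1) after dilation by $L$. This gives the assertion up to a constant factor, which is removed by replacing $L$ with $CL$. □

Applying the lemma to $K=\Omega$, with a fixed box, gives
$$N(t)\le Ct^{d/\sigma_{\min}},\qquad t\ge1.\tag{4.2}$$

#### 4.1.2. Subdivision of the polytope

Let $t$ be large. Put $p_j^0=\lceil\sigma_j^{-1}\log_2t\rceil$ and $P=\max_jp_j^0$. Start with the closed dyadic boxes with sides $2^{-p_j^0}$ that meet $\Omega$.

Let $B$ be a dyadic box with sides $2^{-p_j}$, $p_j\ge p_j^0$, that meets $\Omega$. Call facet $i$ *active* if $g_i$ vanishes somewhere in $3B$. Its *level* is $\min\{p_j:j\in\operatorname{var}(g_i)\}$. An active facet of level $\nu$ satisfies
$$|g_i|\le C2^{-\nu}\quad\text{on }3B.\tag{4.3}$$
For large $t$ the active facets have a common point. Otherwise the sum of their functions $g_i$ would be bounded away from zero on $\overline\Omega$, contrary to (4.3).

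We split $B$ if, for some $\nu$, there is a nonempty sum $g=\sum\lambda_ig_i$ over active facets of level $\nu$, with all $\lambda_i>0$, such that
$$\operatorname{var}(g)\subset\{j:p_j>\nu\}.\tag{4.4}$$
In that case choose one such $g$, one facet $i$ in the sum, and one $j\in\operatorname{var}(g_i)$ with $p_j=\nu$. Bisect the $j$th side, and keep the halves that meet $\Omega$. We call this a *split of level $\nu$*. The procedure is then repeated on the halves.

The function $g$ is positive on $\Omega$ and vanishes somewhere, so it is not constant. Thus (4.4) implies $\nu<\max_jp_j$. It follows that no $p_j$ ever exceeds $P$, and the procedure stops. The terminal boxes cover $\Omega$. For a terminal box put $K_B=\operatorname{int}(3B)\cap\Omega$.

**Lemma 4.2.** *For each terminal box $B$, the set $K_B$ contains a translate of $\theta B$, where $\theta>0$ depends only on $\Omega$.*

*Proof.* Let $\nu_1<\dots<\nu_r$, $r\le d$, be the levels of the active facets. Restrict the gradients of the active facets of level $\nu_k$ to the coordinates $\{j:p_j=\nu_k\}$. No nontrivial nonnegative combination of these restrictions is zero, since such a combination would satisfy (4.4).

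By separation, there is a vector $z_k$ supported on these coordinates with $\nabla g_i\cdot z_k\ge1$ for all active facets of level $\nu_k$. There are only finitely many sets of facets and of coordinates, so we may take $\|z_k\|\le C$.

Choose $x^0\in B\cap\Omega$ and a small constant $\eta>0$. Consider the points
$$x=x^0+\sum_{k=1}^r\eta^k2^{-\nu_k}z_k+y,\qquad |y_j|\le\eta^{d+1}2^{-p_j}.$$
They lie in the interior of $3B$, where the functions of inactive facets are positive. If facet $i$ is active of level $\nu_k$, then $\nabla g_i\cdot z_l=0$ for $l<k$. Therefore
$$g_i(x)\ge g_i(x^0)+2^{-\nu_k}(\eta^k-C\eta^{k+1})>0.$$
So all these points belong to $K_B$. □

**Lemma 4.3.** *The number of terminal boxes produced by at least one split is at most*
$$C(\log t)^{2d}\,t^{\iota(\Omega)\sigma^{-1}-1/\sigma_{\max}}.$$

*Proof.* For $0\le p<P$ let $S_p=\{j:p_j^0>p\}$. Fix a terminal box $B$ with sides $2^{-p_j}$, produced by at least one split.

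List in chronological order the splits of level at least $p$ that led to $B$, and let $g^{(1)},g^{(2)},\dots$ be their functions. All facets involved were active for the initial box, so they have a common point. Hence the sums $\psi_k=g^{(1)}+\dots+g^{(k)}$ expose a decreasing sequence of faces. Let $F^p$ be the last face, with $F^p=\overline\Omega$ if the list is empty.

Suppose that at some stage the $j$th side is shorter than $2^{-p}$. Then either $j\in S_p$, or this side was bisected in an earlier split of level $p$. In the second case $j\in\operatorname{var}(g_i)$ for a facet of that split, and this facet contains the face constructed so far. By (4.4), the functions $\psi_k$ therefore satisfy (2.2) with $S=S_p$. The same observation at the final stage gives
$$S_p\text{ reaches }F^p,\qquad \{j:p_j>p\}\subset S_p\cup J(F^p).$$
In particular,
$$|B|^{-1}\le2^{\sum_{p<P}|S_p\cup J(F^p)|}.\tag{4.5}$$

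The box $3B$ lies in the triple of each ancestor of $B$. Apply (4.3) to the facets in the listed splits, and (2.1) to the unweighted sum of their functions. This gives
$$K_B\subset X:=\{x\in\Omega:\operatorname{dist}(x,F^p)\le C2^{-p}\text{ for }0\le p<P\}.$$
We have $F^0\subset F^1\subset\cdots$. Choose orthonormal affine coordinates in which the affine hull of $F^p$ is given by the vanishing of the first $\operatorname{codim}F^p$ coordinates. On $X$, the $k$th coordinate is $O(2^{-n_k})$, where $n_k=\#\{p:\operatorname{codim}F^p\ge k\}$. Hence
$$|X|\le C2^{-\sum_{p<P}\operatorname{codim}F^p}.\tag{4.6}$$

Now fix the vector $(p_j)$ and the sequence $(F^p)$. There are $O(P^{2d})$ choices. The corresponding sets $K_B$ overlap at most $3^d$ times, and $|K_B|\ge c|B|$ by Lemma 4.2. By (4.5) and (4.6), their number is at most
$$C2^{\sum_{p<P}m(S_p,F^p)}.$$

We always have $m(S_p,F^p)\le\iota(\Omega)|S_p|$. If $p<\min_jp_j^0$, then $|S_p|=d$ and every split has level at least $p$. So $F^p$ is a proper face, and $m(S_p,F^p)\le d-1\le\iota(\Omega)|S_p|-1$. The lemma follows from $\sum_p|S_p|=\sum_jp_j^0\le\sigma^{-1}\log_2t+d$ and $\min_jp_j^0\ge\sigma_{\max}^{-1}\log_2t$. □

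#### 4.1.3. Asymptotics of the count function

First consider an interval of length $\ell$. The periodic functions have finite codimension in $H^{\sigma_j}$, and $H_0^{\sigma_j}$ has finite codimension in the periodic functions. By interlacing, the $n$th eigenvalue of $\|f^{(\sigma_j)}\|_2^2$ on either $H^{\sigma_j}$ or $H_0^{\sigma_j}$ is $(\pi(n+O(1))/\ell)^{2\sigma_j}$.

On a box $B$ the variables separate. Counting lattice points shows that, with either free or zero boundary conditions, the count function is asymptotic to
$$\pi^{-d}|B|\,t^{\sigma^{-1}}\Big|\Big\{y\in\mathbb R_+^d:\sum_jy_j^{2\sigma_j}\le1\Big\}\Big|=A_\sigma|B|\,t^{\sigma^{-1}}.$$

Given $\eta>0$, let $U\subset\Omega$ be a finite union of disjoint open boxes with $|\Omega\setminus U|<\eta$. Extend the eigenfunctions with zero boundary conditions by zero, and let $\eta\to0$. This gives
$$\liminf_{t\to\infty}t^{-\sigma^{-1}}N(t)\ge A_\sigma|\Omega|.$$

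For the upper bound fix $0<\delta\le1/2$. On each box of $U$, require $f$ to be orthogonal to the free eigenfunctions with eigenvalue at most $(1+\delta)^2t^2$. Then
$$\|f\|^2_{L_2(U)}\le(1+\delta)^{-2}t^{-2}\|f\|^2_{\sigma,\Omega}.$$

Cover $\Omega\setminus U$ by the terminal boxes that meet it. For large $t$, at most $C\eta t^{\sigma^{-1}}$ of them are initial boxes, and their sets $K_B$ have bounded overlap. Apply Lemma 4.1 to these sets with $L=C/\delta$. The remaining sets $K_B$ overlap $O(P^d)$ times, since there are $O(P^d)$ possible shapes. Apply Lemma 4.1 to them with $L=CP^{d/2}/\delta$. On the common kernel of the resulting functionals,
$$\|f\|^2_{L_2(\Omega\setminus U)}\le\delta^2t^{-2}\|f\|^2_{\sigma,\Omega}.$$

Since $(1+\delta)^{-2}+\delta^2<1$, a nonzero $f$ satisfying all these conditions has $\|f\|_{\sigma,\Omega}>t\|f\|_2$. Thus $N(t)$ is at most the number of conditions. By Lemma 4.3,
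$$N(t)\le\big(A_\sigma|\Omega|(1+\delta)^{\sigma^{-1}}+C\eta\delta^{-d}\big)t^{\sigma^{-1}}+o\big(t^{\iota(\Omega)\sigma^{-1}}\big),$$
where $C$ does not depend on $\eta$ or $\delta$. This proves the upper bound. If $\iota(\Omega)=1$, letting $\eta\to0$ and then $\delta\to0$ gives $N(t)\sim A_\sigma|\Omega|t^{\sigma^{-1}}$. Theorem 3.1 is proved. □

### 4.2. Proof of Theorem 3.2

Let $S$ reach $F$ through a strictly decreasing chain as in Definition 2.1, and fix an integer $M\ge2$. Put $\sigma_j=a$ for $j\in S$. Give the other variables the distinct orders $aM,aM^2,\dots$. We shall prove that
$$N(t)\ge c\,t^{m(S,F)(1-1/M)^q/a}\quad\text{for large }t.\tag{4.7}$$
Since $\sigma^{-1}\le(|S|+1/(M-1))/a$, the theorem follows by taking a pair $(S,F)$ that attains the index and a large $M$.

*Construction.* Put
$$S_k=S\cup J(F_k),\qquad \ell_0=t^{-1/a},\qquad \ell_k=\ell_{k-1}^{1-1/M}.$$
Then $\ell_{k-1}=o(\ell_k)$. For $k\ge1$, a generic combination of the functions $g_i$ that vanish on $F_k$ is an affine function $\tau_k$ with $\tau_k=0$ on $F_k$ and $\operatorname{var}(\tau_k)=J(F_k)$.

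For $j\in S_k\setminus S_{k-1}$ and smooth $f$, define
$$\Pi_jf(x)=\sum_{n<\sigma_j}\frac{b(x)^n}{n!}\,(\partial_j^nf)(x-b(x)e_j),\qquad b(x)=\frac{\tau_k(x)}{\partial_j\tau_k}.$$
This is the Taylor polynomial in the direction $e_j$, based on the hyperplane $\{\tau_k=0\}$. Hence $\partial_j^{\sigma_j}\Pi_jf=0$. Also, $\Pi_jf-f$ vanishes to order $\sigma_j$ on the hyperplane, by which we mean that all its derivatives of order less than $\sigma_j$ vanish there.

Let $\Pi^{(k)}$ apply the operators $\Pi_j$, $j\in S_k\setminus S_{k-1}$, in increasing order of $\sigma_j$. Each operator applied after $\Pi_j$ changes the function by a term vanishing to order at least $M\sigma_j$. Therefore
$$\partial_j^{\sigma_j}\Pi^{(k)}f\ \text{ vanishes to order }(M-1)\sigma_j\text{ on }\{\tau_k=0\}.\tag{4.8}$$

Take $\chi\in C_c^\infty(-1,1)$ with $\chi=1$ on $[-1/2,1/2]$. For $x^0\in F$ define
$$f_q(x)=\prod_{j\in S_q}\chi\Big(\frac{x_j-x_j^0}{\ell_q}\Big),\qquad f_{k-1}=T_kf_k:=\chi(\psi_k/\ell_{k-1})\,\Pi^{(k)}f_k.$$
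All estimates below are uniform in $x^0$.

*Derivatives.* Let $\Omega_k$ be the $\ell_k$-neighbourhood of $\Omega$. Say that a function, depending on $t$, is *$k$-regular* if $|\partial^\alpha f|\le C_\alpha\ell_k^{-|\alpha|}$ on $\Omega_k$ for every $\alpha$. We claim that $T_k$ maps $k$-regular functions to $(k-1)$-regular ones.

By (2.1), a point of $\Omega_{k-1}$ in the support of $\chi(\psi_k/\ell_{k-1})$ lies within $O(\ell_{k-1})$ of $F_k$. At points within such a distance of $F_k$ we have $\tau_k=O(\ell_{k-1})$. Each $\Pi_j$ then moves the argument by $O(\ell_{k-1})$, so all arguments stay in $\Omega_k$. The formula for $\Pi_j$ gives, at all these points,
$$|\partial^\alpha\Pi^{(k)}f|\le C_\alpha\ell_k^{-|\alpha|}.\tag{4.9}$$
The claim follows by the Leibniz rule. In particular, each $f_k$ is $k$-regular.

Let $j\in S_k\setminus S_{k-1}$, and put $\mu=\ell_{k-1}/\ell_k=\ell_{k-1}^{1/M}$. Expand about the nearest point of $F_k$, using (4.8) and (4.9). Within $O(\ell_{k-1})$ of $F_k$ we obtain
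$$|\partial^\alpha\partial_j^{\sigma_j}\Pi^{(k)}f_k|\le C_\alpha\ell_k^{-\sigma_j-|\alpha|}\mu^{((M-1)\sigma_j-|\alpha|)_+}\le C_\alpha\ell_{k-1}^{-\sigma_j-|\alpha|}\mu^{M\sigma_j}=C_\alpha\ell_{k-1}^{-|\alpha|}.$$
By (2.2), $\psi_k$ does not depend on $x_j$. So $\partial_j^{\sigma_j}f_{k-1}$ is $(k-1)$-regular. The operators $T_1,\dots,T_{k-1}$ involve only variables in $S_{k-1}$, and hence commute with $\partial_j$. It follows that $|\partial_j^{\sigma_j}f_0|\le C$ on $\Omega$.

For $j\in S$, regularity gives $|\partial_j^af_0|\le C\ell_0^{-a}=Ct$. For $j\notin S_q$, the function $f_0$ does not depend on $x_j$. Thus
$$|\partial_j^{\sigma_j}f_0|\le Ct\quad\text{on }\Omega,\qquad j=1,\dots,d.\tag{4.10}$$

*Support.* For $s>0$ put
$$Y(s)=\{x\in\Omega:\ \psi_k(x)\le s\ell_{k-1}\ (1\le k\le q),\ \ |x_j-x^0_j|\le s\ell_q\ (j\in S_q)\}.$$
On the support of its cutoff in $\Omega_{k-1}$, the operator $T_k$ evaluates $f_k$ and its derivatives at points displaced by $O(\ell_{k-1})$. This is negligible compared with the scales $\ell_k,\dots,\ell_q$ of the cutoffs in $f_k$. Moreover, each $\Pi_j$ preserves constants. Hence, for large $t$, we have $f_0=1$ on $Y(1/4)$ and $f_0=0$ on $\Omega\setminus Y(2)$.

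All $\psi_k$ vanish at $x^0$, so the homothety with centre $x^0$ and ratio $1/8$ maps $Y(2)$ into $Y(1/4)$. Therefore $|Y(2)|\le8^d|Y(1/4)|$, and (4.10) gives $\|f_0\|_{\sigma,\Omega}\le Ct\|f_0\|_2$.

*Counting.* The projection of $F$ onto the coordinates in $S_q$ has dimension $m(S,F)$. So we can choose at least $c\ell_q^{-m(S,F)}$ centres $x^0$ whose projections are $5\ell_q$-separated in the maximum norm. The corresponding functions $f_0$ have disjoint supports in $\Omega$. Hence $N(Ct)\ge c\ell_q^{-m(S,F)}$, which is (4.7). □

### 4.3. Proof of Theorem 3.3

The upper bound is (4.2). For the lower bound, the preceding construction is not sufficient, because it needs widely separated orders $\sigma_j$. We replace the successive Taylor corrections by simultaneous corrections in several thin directions. We may assume that $\sigma_1=\sigma_{\min}$.

#### 4.3.1. Auxiliary results

Fix an integer $M\ge2$. Let $E\subset\{2,\dots,d\}$, $n=|E|$ and $1\le w\le n$. Call $E$ *$w$-admissible* if, for Lebesgue almost every family $(L_j)_{j\in E}$ of affine functions on $\mathbb R^w$, there is no polynomial identity
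$$1=\sum_{j\in E}Q_jL_j^{\sigma_j},\qquad \deg Q_j<(M-1)\sigma_j.\tag{4.11}$$

**Lemma 4.4.** *The set $E$ is $w$-admissible in each of the following cases:*

(a) *$w=n$.*

(b) *$w=1$, and any two of the orders $\sigma_j$, $j\in E$, differ by a factor of at least $M$.*

(c) *$n\ge2M$, there is $p\in\mathbb N$ with $p\le\sigma_j<2p$ for all $j\in E$, and $w\ge4M(n/M)^{1/p}\log(en/M)$.*

*Proof.* In case (a), generic functions $L_j$ have a common zero. In case (b), the nonzero terms in (4.11) have positive degrees lying in the disjoint ranges $[\sigma_j,M\sigma_j)$. Their sum cannot be 1.

In case (c), put $D=2Mp$. Let $\tilde L_j$ be the homogenizations of $L_j$ in $\mathcal P=\mathbb R[z_0,\dots,z_w]$, and let $\mathcal I$ be the ideal generated by the powers $\tilde L_j^p$. An identity (4.11) would imply $z_0^D\in\mathcal I$.

We first show that $(\mathcal P/\mathcal I)_D\ne0$ for every choice of the $\tilde L_j$. Consider the Hilbert series $H(x)=\sum_k\dim(\mathcal P/\mathcal I)_k\,x^k$ for $0<x<1$. Taking the quotient of a graded algebra by a form of degree $p$ lowers its dimension in degree $k$ by at most its dimension in degree $k-p$. Doing this $n$ times gives
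$$H(x)\ge(1-x^p)^n(1-x)^{-w-1}.$$
If $(\mathcal P/\mathcal I)_D=0$, all higher components vanish too, and
$$H(x)\le\sum_{k<D}\dim\mathcal P_k\,x^{2k-D}\le x^{-D}(1-x^2)^{-w-1}.$$
Together these give $(1+x)^{w+1}\le x^{-D}(1-x^p)^{-n}$. Take $x=(M/n)^{1/p}$. Using $\log(1+x)\ge x/2$ and $-n\log(1-M/n)\le2M$, we get
$$(w+1)x/2\le2M\log(n/M)+2M.$$
This contradicts the assumption on $w$.

The $D$th powers of linear forms span $\mathcal P_D$. So, for each family $(\tilde L_j)$, the linear forms $L$ with $L^D\in\mathcal I$ form a proper algebraic set. By Fubini's theorem, there is a fixed $L\neq0$ such that $L^D\notin\mathcal I$ for almost every family. A linear change of variables preserves null sets and takes $L$ to $z_0$. This proves (c). □

**Lemma 4.5.** *Let $E$ be $w$-admissible. There is an orthogonal $n\times n$ matrix arbitrarily close to the identity, with rows $(a_j,b_j)\in\mathbb R^w\times\mathbb R^{n-w}$, $j\in E$, with the following property. For all $\xi$ in some ball of $\mathbb R^{n-w}$ there is a complex polynomial $G_\xi$ on $\mathbb R^w$ such that $G_\xi(0)=1$ and*
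$$(a_j\cdot\nabla+i\,b_j\cdot\xi)^{\sigma_j}G_\xi\ \text{ vanishes to order }(M-1)\sigma_j\text{ at }0,\qquad j\in E.\tag{4.12}$$
*The degrees and coefficients of the $G_\xi$ are bounded uniformly in $\xi$.*

*Proof.* Write $L_j(z)=a_j\cdot z+\zeta_j$, and let $U$ be the matrix with rows $a_j$. By Fubini's theorem, we can choose $U$ arbitrarily close to the first $w$ columns of the identity so that (4.11) is unsolvable for almost every $\zeta$.

Solvability is unaffected by invertible affine changes of $z$. We may therefore orthonormalize the columns of $U$, and add to $\zeta$ any vector in the range of $U$. Complete $U$ to an orthogonal matrix $(U,V)$ close to the identity, and let $b_j$ be the rows of $V$. Then (4.11) is unsolvable for $\zeta=V\xi$ and almost every $\xi$.

For such $\xi$ there is a linear functional $\Lambda$ on the polynomials of degree less than $M\sigma_{\max}$ with
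$$\Lambda(1)=1,\qquad \Lambda(QL_j^{\sigma_j})=0\quad\text{for }j\in E,\ \deg Q<(M-1)\sigma_j.$$
This is a linear system whose matrix is polynomial in $\xi$. Take a closed ball on which this matrix has its maximal rank. There its pseudoinverse is continuous. So the least-squares solution is continuous and bounded, and it solves the system on the whole ball because it does so almost everywhere.

Put $G_\xi(y)=\sum_{|\alpha|<M\sigma_{\max}}\Lambda(z^\alpha)(iy)^\alpha/\alpha!$. Then $(Q(-i\nabla)G_\xi)(0)=\Lambda(Q)$ whenever $\deg Q<M\sigma_{\max}$. Since $a_j\cdot\nabla+i\,b_j\cdot\xi=iL_j(-i\nabla)$, this gives (4.12). □

#### 4.3.2. Grouping of the variables

By Theorem 3.1 the exponent is always at least $\sigma^{-1}$. So, after enlarging $C_0$, we may assume that $d$ exceeds an absolute constant. Take $M=\lceil d^{1/3}\rceil$. In this subsection the implied constants are absolute.

We partition $\{j\ge2:\sigma_j\ge2\}$ into blocks $E$, each $w_E$-admissible, so that
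$$w:=\sum_Ew_E=O(d^{2/3}\log d).\tag{4.13}$$
Consider the classes $\{j\ge2:2^r\le\sigma_j<2^{r+1}\}$, $r\ge1$. Call a class *large* if it has at least $d^{2/3}$ elements. There are at most $d^{1/3}$ large classes, and each is taken as a block. By parts (a) and (c) of Lemma 4.4, the class with number $r$ is admissible with
$$w_E=O\big(d^{1/3}\log d\cdot d^{(2/3)2^{-r}}\big).$$
The last factor equals $d^{1/3}$ for $r=1$. It is at most $d^{1/6}$ for the $O(\log\log d)$ other values of $r$ with $2^r<\log d$, and it is bounded for all remaining $r$. So the large classes contribute $O(d^{2/3}\log d)$ to $w$.

Number the elements within each of the other classes. Put two indices in the same block if they have the same number and their values of $r$ agree modulo $1+\lceil\log_2M\rceil$. This gives $O(d^{2/3}\log d)$ blocks. Each is 1-admissible by Lemma 4.4(b), and (4.13) follows.

#### 4.3.3. The rotated cube

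In each block, use the matrix of Lemma 4.5 to define new orthonormal coordinates
$$y_E=\sum_{j\in E}x_ja_j,\qquad s_E=\sum_{j\in E}x_jb_j.$$
Then $\partial_j=a_j\cdot\nabla_{y_E}+b_j\cdot\nabla_{s_E}$ for $j\in E$. Collect the $y_E$ into $y\in\mathbb R^w$. Collect the $s_E$, together with the variables $x_j$ with $j\ge2$ and $\sigma_j=1$, into $s\in\mathbb R^k$, where $k=d-1-w$.

Let $K$ be the image of $(0,1)^{w+1}$ under a rotation that is close to the identity and has a positive first row. Define
$$\Omega=\{x:(x_1,y)\in K,\ s\in(0,1)^k\}.$$
This is the image of $(0,1)^d$ under a rotation, which can be made as close to the identity as we wish. On $\Omega$ we have $x_1>0$ and $\|y\|\le Cx_1$.

Let $G_\xi(y)$ be the product over the blocks of the polynomials from Lemma 4.5. It is defined for $\xi$ in some ball $\Xi\subset\mathbb R^k$. Put $h=t^{-1/\sigma_1}$ and $\lambda=h^{-(1-1/M)}$, and consider
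$$f_\omega(x)=\chi(x_1/h)\,e^{i\omega\cdot s}\,G_{\omega/\lambda}(\lambda y),\qquad \omega\in2\pi\mathbb Z^k\cap\lambda\Xi.$$
On the support of $f_\omega$ in $\Omega$ we have $\|\lambda y\|\le C\lambda h=Ch^{1/M}$. Hence the last factor tends to 1 uniformly, and
$$\|f_\omega\|_2^2\ge c\,|\Omega\cap\{x_1<h\}|.$$

If $j$ belongs to a block, then (4.12) gives
$$|\partial_j^{\sigma_j}f_\omega|\le C\lambda^{\sigma_j}(\lambda h)^{(M-1)\sigma_j}=C.$$
Also $|\partial_1^{\sigma_1}f_\omega|\le Ch^{-\sigma_1}=Ct$. If $j\ge2$ and $\sigma_j=1$, then $\sigma_1=1$ and $|\partial_jf_\omega|\le C\lambda\le Ct$. Thus $\|f_\omega\|_{\sigma,\Omega}\le Ct\|f_\omega\|_2$.

Integration in $s$ shows that the functions $f_\omega$ are orthogonal both in $L_2(\Omega)$ and for the form $\|\cdot\|^2_{\sigma,\Omega}$. The same inequality therefore holds on their span. Passing to complex-valued functions does not change the count function, so
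$$N(Ct)\ge c\lambda^k=c\,t^{(d-1-w)(1-1/M)/\sigma_1}.$$
By (4.13) and the choice of $M$, we have $(d-1-w)(1-1/M)\ge d-C_0d^{2/3}\log d$. Theorem 3.3 is proved. □
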